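# Compatible and Incompatible Regret-Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two classical ways to turn internal regrets into play. One computes a fixed point of the regret matrix every round. The other, the adaptive procedure of Hart and Mas-Colell, takes one random step away from the action last played. Each leads to the set of correlated equilibria when all players use it. We ask what happens when they play each other. Existing analyses do not apply: the adaptive procedure can be exploited by an opponent that reacts quickly, and a fixed point can jump in response to a single action. We prove that play converges nonetheless, in every finite game and for every assignment of the procedures to the players. The conclusion is delicate. If the fixed-point player truncates its regrets at zero, as in regret matching$^+$, convergence fails almost surely in a $3\times2$ zero-sum game.

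The positive result rests on a conservation law supplied by the Markov chain tree theorem. The same law settles a conjecture of Greenwald, Li and Schudy on power iteration with a pure action as its state. That algorithm takes linear time per round, and its average regret turns out to be $O(\sqrt{\log t/t})$, both against an oblivious adversary and against any mixture of the algorithms above.

## 1 Introduction

In a repeated game, each player chooses an action every round and then learns what each of its actions would have earned. Its *internal regret* for a pair of actions $(a,b)$ is the amount it would have gained by playing $b$ whenever it played $a$. The empirical distribution of play converges to the set of correlated equilibria exactly when the positive parts of all these regrets grow sublinearly [FV97, HMC00].

Hart and Mas-Colell [HMC00] gave two procedures that achieve this. Both regard the positive regrets as the transition rates of a Markov chain on the player's actions. The first, which we call internal regret matching (IRM; see also [GLM06]), plays a stationary distribution of the chain. It has no internal regret against any adversary. The second (HM) lets the chain take one lazy step from the action last played. It is cheaper and far better known. But it tends to repeat itself, so an adversary that responds to its last action can exploit it.

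For this reason, the guarantees for HM restrict its opponents. Hart and Mas-Colell assume that they also use HM. Cahn [Cah04] assumes that the influence of any one action on their behavior fades with time. Greenwald, Li and Schudy [GLS08] call such opponents *nearly oblivious*. They report an average regret bound of $O(\sqrt n\,t^{-1/10})$ for HM with $n$ actions against an oblivious adversary.

One of the experiments in [GLS08] pits HM against a fixed-point regret matcher in the Shapley game. This suggests a question that, to our knowledge, has not been studied: *must HM's regret vanish in such a match?* IRM is not nearly oblivious. Its mixed action is a discontinuous function of its regrets, and a single action can move it by a constant, however late in the game.

Our main result is that the answer is yes. *In every finite game, any mixture of HM and IRM players converges almost surely to the set of correlated equilibria.* They all still have no internal regret if nearly oblivious players join them. Here IRM uses the regrets of the actions it actually played, as in [HMC00], and a fixed convention for choosing among several stationary distributions.

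Our second result shows that this is not a general property of fixed-point algorithms. Let IRM$^+$ be IRM with negative regrets reset to zero, as in regret matching$^+$ [TBJB15]. Add one dominated action to matching pennies, and let IRM$^+$ play HM. Then, with probability one, HM's average regret does not vanish.

Our third result concerns an algorithm that [GLS08] defines and sets aside. It is HM with the step normalized by the total positive regret instead of a multiple of $t$. We call it pure power iteration (PPI). Its authors conjectured that it has no internal regret against oblivious and nearly oblivious adversaries, but saw no advantage in it. We prove the conjecture and find an advantage: against an oblivious adversary its regret has the optimal dependence on $t$, up to a logarithm. It keeps this rate in any mixture with HM and IRM.

We do not try to show that IRM moves slowly. Instead we observe that all three algorithms preserve one measure on pairs of regrets and actions. The stationary probability of an action is proportional to the weight of the spanning trees directed toward it. These trees use no edge out of that action, and those are the only edges that change when it is played.

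Spanning-tree measures are known to be stationary for other walks that update only the site they occupy [AT89, CGLL21]. Volume preservation has been used to study continuous-time regularized learning [MPP18]. The tree theorem has been used to analyze swap-regret algorithms based on exponential weights [CP20, ADF+22], where small multiplicative changes in the weights keep the fixed point stable. Regret matching has no such stability. To pass from an invariant measure to a tail bound, we adapt the standard $L_2$ method for exponential moments of Markov chains [Lez98, KL99].

Section 2 sets up the model. Section 3 defines HM, PPI and IRM and states the positive results. Section 4 defines IRM$^+$ and states the negative result. Section 5 proves the conservation law and a tail bound. Sections 6, 7 and 8 analyze mixtures, PPI and IRM$^+$, respectively. Section 9 discusses what remains open.

## 2 Formalism

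A game has $k$ *learners*, with finite action sets $A_1,\dots,A_k$ of sizes $n_1,\dots,n_k\ge2$. All other players are merged into one *adversary*, with a finite action set $A_0$. If there are no other players, $A_0$ is a singleton. Let $A=A_1\times\dots\times A_k$. Learner $i$ has a reward function $u_i:A_0\times A\to[0,1]$.

In round $t$ the adversary plays $z_t$ and the learners play $\mathbf a_t=(a_t^1,\dots,a_t^k)$. These choices are independent given the history. Learner $i$ observes the reward vector $\pi_t^i=u_i(z_t,\cdot\,,\mathbf a_t^{-i})$. When only one learner is under discussion, we drop the index $i$. Its instantaneous and cumulative regrets are the $n\times n$ matrices

$$r_t(a,b)=\mathbb 1(a_t=a)\,(\pi_t(b)-\pi_t(a)),\qquad R_t=\sum_{\tau=1}^t r_\tau .$$

We write $R^+$ for the entrywise positive part of $R$, and $\|R\|$ for its Frobenius norm.

**Definition 1** *A learner has* no internal regret *in a given match if $\|R_t^+\|/t\to0$ almost surely.*

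When there is no adversary, the empirical distribution of play converges almost surely to the set of correlated equilibria if and only if every learner has no internal regret [HMC00].

The next definition is modeled on Cahn's condition [Cah04].

**Definition 2** *The adversary is* oblivious *if its actions are fixed in advance. It is* nearly oblivious *if for every $w$ there is a sequence $\epsilon_w(s)\to0$ with the following property. Take any two histories of equal length, less than $s+w$, that agree on the first $s$ rounds and on all of the adversary's own actions. Then the adversary's next mixed actions after these histories are within total variation distance $\epsilon_w(s)$.*

Mixed actions are row vectors and reward vectors are column vectors. For a nonnegative matrix $W$ with zero diagonal, $Q(W)$ is the matrix that agrees with $W$ off the diagonal and has zero row sums.

## 3 Algorithms

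The three algorithms keep the same regrets and differ only in how they draw the next action.

**Definition 3** *Let $Q_t=Q(R_t^+)$, and let $D_t$ be the sum of the entries of $R_t^+$. Define the stochastic matrix*

$$P_t=I+Q_t/D_t,$$

*with $P_t=I$ if $D_t=0$. Let $q^0$ be the uniform mixed action.*

This is the regret matrix of [GLS08], computed from pure-action regrets. As noted there, its trace is at least $n-1$, so at most one of its diagonal entries is below $1/2$. In particular, its powers converge.

**Algorithm 1** HM, PPI and IRM

> Choose $a_1$ arbitrarily. In each round $t=1,2,\dots$:
>
> 1. Play $a_t$ and observe $\pi_t$.
> 2. Update row $a_t$ of the regrets.
> 3. Draw $a_{t+1}$ from
>    - **(HM)** row $a_t$ of $I+Q_t/(\mu t)$, where $\mu>n-1$ is a constant;
>    - **(PPI)** row $a_t$ of $P_t$;
>    - **(IRM)** the fixed point $q_{t+1}=\lim_{l\to\infty}q^0P_t^l$.

HM and PPI take $O(n)$ time per round, since $D_t$ can be updated along with row $a_t$.

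The starting vector $q^0$ matters to IRM only when $P_t$ has several fixed points. Some convention is needed. When no regret is positive, every mixed action is a fixed point, and a player left free to choose could simply best-respond to HM's last action.

To see that IRM is not nearly oblivious, let it be the matcher in matching pennies. Suppose it plays heads for $2j+1$ rounds, while its opponent plays heads $j$ times and then tails $j$ times. If the opponent's next action is heads, IRM goes on to mix uniformly. If it is tails, IRM goes on to play tails with certainty. This holds for every $j$.

**Theorem 4** *In any finite game, suppose that each learner uses HM, PPI or IRM, and that the adversary is nearly oblivious. Then every learner has no internal regret. In particular, if there is no adversary, the empirical distribution of play converges almost surely to the set of correlated equilibria.*

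The adversary may include, for example, players who use Young's incremental conditional regret matching [You04]. The $w$ rounds after time $s$ affect their mixed actions by only $O(w^2/s)$.

When the adversary is oblivious or absent, we also obtain rates.

**Theorem 5** *In the setting of Theorem 4, suppose that the adversary is oblivious. Let $T\ge2$, $0<\delta\le1/2$ and $\ell=\log(T/\delta)$. For each learner, with probability at least $1-\delta$,*

$$\frac{\|R_T^+\|}{T}\le\begin{cases}C\,(\ell/T)^{1/3}&\text{if it uses HM},\\[2pt] C\,(\ell/T)^{1/2}&\text{if it uses PPI or IRM}.\end{cases}$$

*The constant $C$ depends only on the sizes of the action sets and, for HM, on $\mu$.*

For a single PPI learner, the reward vectors need not come from a finite set.

**Theorem 6** *Let $\pi_1,\pi_2,\ldots\in[0,1]^n$ be fixed in advance. For all $T\ge2$ and $0<\delta\le1/2$, with probability at least $1-\delta$, PPI satisfies*

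$$\frac{\|R_T^+\|}{T}=O\!\left(n^{7/4}\sqrt{\frac{\log(nT/\delta)}{T}}\right),$$

*with an absolute implied constant.*

Theorem 6 proves the conjecture of [GLS08, Section 3] for oblivious adversaries. Theorem 4 with $k=1$ proves it for nearly oblivious adversaries in finite games, which is Cahn's setting. No algorithm can improve the exponent of $T$ in Theorem 6, by the usual lower bound for external regret [CBL06].

## 4 Truncated algorithm

A common modification of regret matching is to forget negative regrets [TBJB15]. Applied to IRM, it gives the following algorithm, which still has no internal regret against any adversary.

**Algorithm 2** IRM$^+$

> Set $\bar R_0=0$. In each round $t=1,2,\dots$:
>
> 1. Choose any mixed action $q_t$ with $q_tQ(\bar R_{t-1})=0$.
> 2. Draw $a_t$ from $q_t$, play it, and observe $\pi_t$.
> 3. Set $\bar R_t=(\bar R_{t-1}+r_t)^+$.

Consider the game in which the row player's rewards are

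$$\begin{bmatrix}1&0\\0&1\\1/3&1/3\end{bmatrix}$$

and the column player receives one minus the row player's reward. This is matching pennies with a third row, which is strictly dominated by the uniform mixture of the first two.

**Theorem 7** *In this game, let the row player use IRM$^+$, with any rule for choosing fixed points. Let the column player use HM, with any $\mu>1$. Then, almost surely, the column player's regret satisfies*

$$\limsup_{t\to\infty}\frac{\|R_t^+\|}{t}\ge\frac1{200}.$$

*Hence, almost surely, play does not converge to the set of correlated equilibria.*

## 5 General Analysis

In this section we prove the tail bound behind Theorems 4, 5 and 6. We work with strictly positive transition rates, and remove this restriction later.

Fix $\eta>0$. For a regret matrix $R$, let $W(R)$ have zero diagonal and off-diagonal entries $R^+(a,b)+\eta$.

**Definition 8** *In a* smoothed process*, the learners' reward functions on $A$ may vary with time, but are fixed in advance and take values in $[0,1]$. Regrets accumulate as in Section 2, from given initial values. Learner $j$ draws $a^j_{t+1}$, independently of the others, from row $a_t^j$ of a stochastic matrix $K_t^j$ that is a function of $t$ and $R_t^j$. At every state that can occur, we require:*

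1. *Each $K_t^j$ fixes the unique mixed action $q$ with $qQ(W(R_t^j))=0$.*
2. *One distinguished learner has $K_t=I+Q(W(R_t))/M_t$, where $M_t>0$ is a function of $t$ and $R_t$. All but at most one of the diagonal entries of this matrix are at least a constant $\lambda\in(0,1/2]$.*

For an action $a$, define the *tree weight*

$$Z_a(R)=\sum_{\mathcal T}\ \prod_{(b,c)\in\mathcal T}W(R)(b,c),$$

where $\mathcal T$ ranges over the spanning trees of the action set with all edges directed toward $a$. For a tuple of regret matrices $x=(R^1,\dots,R^k)$ and a profile $\mathbf a$, let

$$m(x,\mathbf a)=\prod_{j=1}^kZ_{a^j}(R^j)>0 .$$

Write $x_t=(R_t^1,\dots,R_t^k)$ and $m_t=m(x_t,\mathbf a_t)$.

Now fix $B>0$. For the distinguished learner, let

$$\tilde G_t=\mathbb 1(\|R_t^+\|\le B)\,\big(Q(W(R_t))\,\pi_t\big)(a_t).$$

Let $v>0$ be such that, at all times under consideration,

$$M_t\cdot\max_a\sum_bW(R_t)(a,b)\le\lambda v\qquad\text{whenever }\|R_t^+\|\le B.\tag{1}$$

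The row sums of $W(R_t)$ are at most $M_t$, because $K_t$ is stochastic. Hence $|\tilde G_t|\le\sqrt v$.

**Lemma 9** *Consider a smoothed process and times $s\le t<s+w$. Condition on $(x_s,\mathbf a_s)$, and suppose that $(x_t,\mathbf a_t)$ has at most $S$ possible values. Then for all $\Lambda,\ell\ge1$,*

$$\Pr\left[\sum_{\tau=s}^{t}\tilde G_\tau>7\sqrt{vw\ell}\ \text{ and }\ m_t\le\Lambda m_s\right]\le\sqrt{\Lambda S}\,e^{-\ell}.$$

The proof uses two preliminary lemmas. The first is the conservation law.

**Lemma 10** *Both halves of a round preserve $m$:*

1. *For each $j$, the vector $(Z_a(R_t^j))_a$ is fixed by $K_t^j$.*
2. *Let $\mathbf r_t(\mathbf a)$ be the tuple of instantaneous regrets when $\mathbf a$ is played in round $t$. The map $(x,\mathbf a)\mapsto(x+\mathbf r_t(\mathbf a),\mathbf a)$ is injective and leaves $m$ unchanged.*

**Proof:** The Markov chain tree theorem [AT89] states that the vector of tree weights is proportional to the stationary distribution. This gives part 1.

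In part 2, injectivity is clear. The map changes only row $a^j$ of learner $j$'s regrets. A tree directed toward $a^j$ has no edge out of $a^j$, so $Z_{a^j}$ does not depend on that row. ■

The second lemma says that one lazy step compensates, to first order, for a certain exponential reweighting. For a positive vector $p$, write $\|\nu\|_p^2=\sum_a\nu_a^2/p_a$. If $K$ is stochastic and $pK=p$, Jensen's inequality gives

$$\|\nu K\|_p\le\|\nu\|_p.\tag{2}$$

**Lemma 11** *Let $K$ be a stochastic matrix and $p$ a positive vector with $pK=p$. Suppose that all but at most one of the diagonal entries of $K$ are at least $\lambda>0$. Let $g$ have entries in $[0,\gamma]$, let $V=(K-I)g$, and suppose that*

$$\frac{8\gamma^2}{\lambda}\max_a(1-K_{aa})\le\kappa\le\frac12 .$$

*Then every vector $\nu$ satisfies $\|(\nu e^V)K\|_p\le e^{\kappa}\|\nu\|_p$, where $(\nu e^V)_a=\nu_ae^{V_a}$.*

**Proof:** See the Appendix. ■

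**Proof of Lemma 9:** Since $|\tilde G_\tau|\le\sqrt v$, the event is empty if $\ell>w/2$. So assume $\ell\le w/2$, and set

$$\theta=\sqrt{\frac{\ell}{8vw}},\qquad\kappa=8\theta^2v=\frac\ell w\le\frac12 .$$

For $s\le\tau\le t$, define the finitely supported measure

$$\nu_\tau(x,\mathbf a)=\mathbb E\left[\exp\Big(\theta\sum_{\tau'=s}^{\tau-1}\tilde G_{\tau'}\Big)\,\mathbb 1(x_\tau=x,\ \mathbf a_\tau=\mathbf a)\right].$$

Then $\|\nu_s\|_m^2=1/m_s$. We obtain $\nu_{\tau+1}$ from $\nu_\tau$ in three operations.

First, multiply by $e^{\theta\tilde G_\tau}$ and apply the distinguished learner's matrix $K_\tau$. Fix $x$ and the other learners' actions; this fixes $\pi_\tau$ and $K_\tau$. As a function of the remaining action, $m$ is then a vector fixed by $K_\tau$. Moreover, $\theta\tilde G_\tau=(K_\tau-I)g$, where

$$g=\mathbb 1(\|R_\tau^+\|\le B)\,\theta M_\tau\pi_\tau .$$

By (1), Lemma 11 applies. So this operation multiplies $\|\cdot\|_m$ by at most $e^\kappa$.

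Second, apply the other learners' matrices, one at a time. By Lemma 10 and (2), the norm does not increase.

Third, add the new instantaneous regrets to $x$. By Lemma 10, the norm is unchanged.

Hence $\|\nu_t\|_m\le e^{\kappa w}/\sqrt{m_s}=e^\ell/\sqrt{m_s}$. By the Cauchy–Schwarz inequality,

$$\nu_t(\{m\le\Lambda m_s\})\le\|\nu_t\|_m\sqrt{S\Lambda m_s}\le e^\ell\sqrt{\Lambda S}.$$

On the event in the lemma, $\theta\sum_{\tau=s}^{t-1}\tilde G_\tau>6\theta\sqrt{vw\ell}>2\ell$. Markov's inequality completes the proof. ■

## 6 Analysis of mixtures

We return to the actual algorithms. For a given learner, let

$$G_t=(Q_t\pi_t)(a_t)=\langle R_t^+,r_t\rangle .$$

The function $R\mapsto\|R^+\|^2$ is convex with gradient $2R^+$. Taking its tangent at $R_t$ gives

$$\|R_t^+\|^2\le\|R_{t-1}^+\|^2+2G_t.\tag{3}$$

So it suffices to bound sums of the $G_t$. The next lemma does so on any window of time, uniformly in what happened before.

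**Lemma 12** *Suppose that each learner uses HM, PPI or IRM. Fix a history of length $s\ge0$, an integer $w\ge2$, and the adversary's actions in rounds $s+1,\dots,s+w$. Let $B>0$ and $0<\delta\le1/2$. Consider an HM or PPI learner, and set $M=\mu(s+w)$ for HM and $M=nB$ for PPI. With probability at least $1-\delta$, for all $t$ with $s<t\le s+w$,*

$$\sum_{\tau=s+1}^t\mathbb 1(\|R_\tau^+\|\le B)\,G_\tau\le C_0\sqrt{MBw\log(w/\delta)}.$$

*The constant $C_0$ depends only on the sizes of the action sets and, for HM, on $\mu$.*

We first derive the two theorems from this lemma.

**Proof of Theorem 5:** Consider an HM or PPI learner. Apply Lemma 12 with $s=0$, $w=T$ and some $B\ge2\sqrt n$, and suppose that its conclusion holds. Suppose also that $\|R_t^+\|>B/2$ for some $t\le T$, and take the first such $t$. Since $\|r_t\|\le\sqrt n$, all indicators up to time $t$ equal one. By (3),

$$B^2/4<2C_0\sqrt{MBT\ell}.$$

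For HM we have $M=\mu T$, so this is false when $B$ is a large enough multiple of $(T^2\ell)^{1/3}$. For PPI we have $M=nB$, so it is false when $B$ is a large enough multiple of $(T\ell)^{1/2}$.

For IRM, the usual argument works against any adversary. We have

$$\|R_t^+\|^2\le\|R_{t-1}^++r_t\|^2\le\|R_{t-1}^+\|^2+2(Q_{t-1}\pi_t)(a_t)+n.$$

The terms $(Q_{t-1}\pi_t)(a_t)$ are martingale differences, because $q_tQ_{t-1}=0$. Up to the first time that $\|R_t^+\|>B$, they are bounded by $\sqrt nB$. By Azuma's inequality, outside an event of probability $\delta$, that time can be at most $T$ only if $B^2<2B\sqrt{2nT\ell}+nT$. This is false for $B=4\sqrt{nT\ell}$. ■

**Proof of Theorem 4:** For IRM, use the bound just proved with $\delta=T^{-2}$, and the Borel–Cantelli lemma.

Now consider an HM or PPI learner. Fix $w\ge2$. For $s=0,w,2w,\dots$, let $Y_s=\sum_{t=s+1}^{s+w}G_t$. We always have $\|R_t^+\|\le\sqrt n\,t$, and so $|Y_s|\le nw(s+w)$.

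Condition on the history $\mathcal F_s$ through round $s$. Generate $w$ actions for the adversary in advance, by running it against a continuation in which the learners repeat one fixed profile. By Definition 2, the true play can be coupled with the play against these actions so that the two agree on the whole window, except with probability $w\epsilon_w(s)$.

Given the actions generated in advance, Lemma 12 applies. Take $B=\sqrt n(s+w)$, so that all indicators equal one, and take $\delta=1/w$. We obtain

$$\mathbb E[Y_s\mid\mathcal F_s]\le C_1(s+w)\left(\sqrt{w\log w}+w^2\epsilon_w(s)\right),$$

where $C_1$ does not depend on $s$ or $w$.

By Azuma's inequality and the Borel–Cantelli lemma, $\sum_{s<T}(Y_s-\mathbb E[Y_s\mid\mathcal F_s])=o(T^2)$ almost surely. Summing (3) therefore gives

$$\limsup_{T\to\infty}\frac{\|R_T^+\|^2}{T^2}\le2C_1\sqrt{\frac{\log w}{w}}\qquad\text{almost surely}.$$

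Let $w\to\infty$. ■

It remains to prove Lemma 12. The obstacle is the condition $m_t\le\Lambda m_s$ in Lemma 9. A positive regret can be arbitrarily small, and we need to send $\eta$ to zero, so the ratio $m_t/m_s$ has no uniform bound. However, $m$ can take values on only a bounded number of widely separated scales. We show this by the pigeonhole argument behind Siegel's lemma.

**Lemma 13** *Fix a finite game, a history of length $s$, an integer $w\ge2$ and $\eta>0$. Suppose that $y_1,\dots,y_h$ are among the values $m_{s+1},\dots,m_{s+w}$ along some continuation, and that $y_{l+1}>wy_l$ for all $l<h$. Then $h\le h_0$, where $h_0$ depends only on the sizes of the action sets.*

**Proof:** Form a list consisting of $\eta$, all entries of the matrices $R_s^j$, and all rewards $u_j(z,\mathbf a)$. Let $d=\sum_j(n_j-1)$, and let $\xi_1,\dots,\xi_J$ be all products of $d$ members of the list, with repetition allowed. The number $J$ depends only on the sizes of the action sets.

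In the window, each entry of each $W(R_t^j)$ is an integer combination of members of the list. The absolute values of its coefficients sum to at most $2w+2\le4w$. Hence each $m_t$ is an integer combination of $\xi_1,\dots,\xi_J$ with coefficients bounded in absolute value by

$$H=(4w)^d\prod_jn_j^{n_j}.$$

Consider the $w^h$ sums $\sum_lc_ly_l$ with $c_l\in\{0,\dots,w-1\}$. They are distinct, because $y_l>(w-1)\sum_{l'<l}y_{l'}$. Since $h\le w$, each is an integer combination of $\xi_1,\dots,\xi_J$ with coefficients bounded by $w^2H$. Thus

$$w^h\le(2w^2H+1)^J .$$

Taking logarithms to base $w\ge2$ bounds $h$ independently of $w$. ■

**Proof of Lemma 12:** Condition also on $\mathbf a_{s+1}$. For small $\eta$, define a smoothed process on the window as follows.

- An HM learner uses $I+Q(W(R_t))/(\mu t+\sqrt\eta)$.
- A PPI learner uses $I+Q(W(R_t))/(D_t+\sqrt\eta)$.
- An IRM learner uses the matrix whose rows all equal the stationary distribution $q^\eta$ of $Q(W(R_t))$.

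For small $\eta$, Definition 8 is satisfied. For HM, the row sums of $R_t^+$ are at most $(n-1)t$, and we take $\lambda=\min\{1/2,\,1-(n-1)/\mu\}$. For PPI, the trace is at least $n-1$, and we take $\lambda=1/2$.

If $\|R_t^+\|\le B$, then $D_t\le nB$ and the row sums of $R_t^+$ are at most $\sqrt nB$. So for small $\eta$, condition (1) holds with $v=2\sqrt nMB/\lambda$.

The pair $(x_t,\mathbf a_t)$ is determined by $\mathbf a_t$ and by how often each element of $A_0\times A$ has been played in the window. We may therefore take $S=|A|(w+1)^{|A_0||A|}$. Apply Lemma 9 to every subinterval of the window, with

$$\Lambda=w,\qquad\ell=\log\big(w^2\sqrt{wS}/\delta\big)=O(\log(w/\delta)).$$

With probability at least $1-\delta$, every subinterval $[s',t']$ with $m_{t'}\le wm_{s'}$ satisfies $\sum_{\tau=s'}^{t'}\tilde G_\tau\le7\sqrt{vw\ell}$.

Given $t$, split $[s+1,t]$ into such subintervals. Start at $s'=s+1$, let $t'$ be the last time in $[s',t]$ with $m_{t'}\le wm_{s'}$, and continue from $t'+1$. The value of $m$ grows by a factor greater than $w$ from each starting point to the next. By Lemma 13 there are at most $h_0$ pieces. So with probability at least $1-\delta$,

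$$\sum_{\tau=s+1}^t\tilde G_\tau\le7h_0\sqrt{vw\ell}\qquad\text{for all }s<t\le s+w.\tag{4}$$

The right side does not depend on $\eta$.

Finally, let $\eta\to0$. The smoothed HM and PPI matrices converge to the true ones, including when $D_t=0$. For IRM, put $\beta=n\eta$. The stationarity equation reads $q^\eta(\beta I-Q_t)=\beta q^0$, so

$$q^\eta=\frac{\beta}{\beta+D_t}\sum_{l\ge0}\Big(\frac{D_t}{\beta+D_t}\Big)^lq^0P_t^l\ \longrightarrow\ \lim_{l\to\infty}q^0P_t^l .$$

Thus the probability of each of the finitely many action sequences in the window converges to its true probability. Along each sequence, $\tilde G_\tau\to\mathbb 1(\|R_\tau^+\|\le B)G_\tau$. A sequence that violates the limiting form of (4) violates (4) for all small $\eta$. Hence such sequences have true probability at most $\delta$. ■

The constant $h_0$ is large, but only because the rewards are arbitrary real numbers. Suppose that they are multiples of $1/U$, and let $s=0$. Then we may take $S=|A|(2Uw+1)^{\sum_jn_j^2}$. Each $m_t$ is a polynomial in $\eta$ of degree at most $d$, with nonnegative coefficients. These sum to at most $H$, and the nonzero ones are at least $U^{-d}$. For $\eta\le1$, two such polynomials with the same lowest power of $\eta$ are within a factor $U^dH$ of each other. Splitting with $\Lambda=U^dH$ therefore gives at most $d+1$ pieces. With the customary choice $\mu=2n$, the constant in Theorem 5 is then polynomial in $n_1+\dots+n_k$ and $\log U$.

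## 7 Analysis of PPI

With arbitrary reward vectors, the regrets can take exponentially many values. We therefore round the rewards. This barely affects PPI unless $D_t$ is small, and in that case its regret is small anyway.

**Proof of Theorem 6:** Let $L=\log(nT/\delta)$, and set

$$B=Cn^{7/4}\sqrt{TL},\qquad\eta=\frac{\delta}{8n^2T^3},$$

where $C$ is a large absolute constant.

For $0\le s<T$, let $E_s$ be the event that $\|R_s^+\|\le1$, that $\|R_t^+\|>1$ for all $t$ with $s<t\le T$, and that $\|R_T^+\|>B$. If $\|R_T^+\|>B$, then some $E_s$ occurs. So it suffices to show that $\Pr[E_s]\le\delta/T$.

Condition on a history through round $s$ with $\|R_s^+\|\le1$, and on $a_{s+1}$. Start a smoothed process $R'_t$ from the same regrets and action, with all later rewards rounded down to multiples of $\eta$. Let $M_t$ be the sum of the entries of $W(R'_t)$, so that we may take $\lambda=1/2$.

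While the two processes play the same actions, corresponding entries of $W(R'_t)$ and $R_t^+$ differ by at most $2T\eta$. If also $\|R_t^+\|>1$, then $D_t>1$, and the distributions of their next actions are within total variation distance $4n^2T\eta$. We can thus couple the processes so that, outside an event of probability $4n^2T^2\eta=\delta/(2T)$, the event $E_s$ implies that they agree through round $T$. In that case $\|(R'_T)^+\|>B/2$.

In the smoothed process, (1) holds with $v=8n^{3/2}B^2$. Also,

$$\eta^{n-1}\le m_t\le(2nT)^{n-1},\qquad S\le n(2T/\eta+1)^{n^2}.$$

With $\Lambda=(2nT/\eta)^n$, the condition on $m$ in Lemma 9 always holds, and $\log(\Lambda S)=O(n^2L)$. Hence there is an $\ell=O(n^2L)$ such that, with probability at least $1-\delta/(2T)$,

$$\sum_{\tau=s+1}^t\tilde G_\tau\le7\sqrt{vT\ell}\qquad\text{for all }s<t\le T.$$

Suppose that this holds and that $\|(R'_t)^+\|$ exceeds $B/2$ at some time $t\le T$. Take the first such $t$. Inequality (3) holds for $R'$, and up to time $t$ its terms $G_\tau$ differ from $\tilde G_\tau$ by at most $n\eta$. Therefore

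$$B^2/4<1+2nT\eta+14\sqrt{vT\ell}=O\big(n^{7/4}B\sqrt{TL}\big).$$

This is false for large $C$. Thus $\Pr[E_s]\le\delta/T$. ■

## 8 Analysis of IRM$^+$

The dominated action is rarely played, so little stationary flow can enter it. But under truncation, a string of losses always creates regret toward that action. It follows that long strings of losses are rare. IRM$^+$ must therefore keep up with any opponent that seldom switches, and HM seldom switches when its average regret is small.

**Proof of Theorem 7:** Let $a_t$ and $\bar R_t$ be the row player's action and truncated regrets. Let $R_t$ be the column player's regrets. Define

$$\sigma_t=\bar R_t(3,1)+\bar R_t(3,2),\qquad X_T=\sum_{t=1}^T\bar R_{t-1}(a_t,3).$$

We first bound these quantities. For the row player, $\|\bar R_t\|^2\le\|\bar R_{t-1}+r_t\|^2$ and $\|r_t\|^2\le2$. The cross term has conditional mean zero, because $q_t$ is a fixed point. So $\mathbb E\|\bar R_T\|^2\le2T$, and hence $\mathbb E\sigma_T^2\le4T$.

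Each play of action 3 raises one entry of row 3 by $2/3$ and lowers the other by at most $1/3$. Thus action 3 is played at most $3\sigma_T$ times in the first $T$ rounds, and

$$\sigma_t^2-\sigma_{t-1}^2\ge\tfrac23\,\sigma_{t-1}\,\mathbb 1(a_t=3).$$

The fixed-point equation at action 3 reads $\sum_aq_t(a)\bar R_{t-1}(a,3)=q_t(3)\,\sigma_{t-1}$. Therefore

$$\mathbb EX_T=\mathbb E\sum_{t=1}^T\sigma_{t-1}\mathbb 1(a_t=3)\le\tfrac32\,\mathbb E\sigma_T^2\le6T.$$

Let $Y=\liminf_T\,(X_T+\sigma_T^2/4)/T$. Conditional on any finite history $\mathcal F_s$, the same bounds hold up to additive constants. Fatou's lemma gives $\mathbb E[Y\mid\mathcal F_s]\le7$ for every $s$. By martingale convergence, $Y\le7$ almost surely. So, almost surely, there is a sequence of times $T\to\infty$ along which

$$X_T\le(7+o(1))T\qquad\text{and}\qquad\sigma_T=O(\sqrt T).\tag{5}$$

Next, divide the first $T$ rounds into the $N_T$ maximal runs in which the column player repeats one action. Call a round a *mismatch* if the row player earns zero, and let $L_T$ be the number of mismatches.

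Within a run, all mismatches use the same row action $a$, and every play of $a$ raises $\bar R(a,3)$ by $1/3$. This entry is nonnegative when the run begins. So a run with $j$ mismatches contributes at least $j(j-1)/6$ to $X_T$. By the Cauchy–Schwarz inequality,

$$L_T\le N_T+\sqrt{6N_TX_T}.\tag{6}$$

Let $\epsilon=\limsup_t\|R_t^+\|/t$. After round $t$, HM switches with probability at most $\|R_t^+\|/(\mu t)$. The strong law for bounded martingale differences gives, almost surely,

$$N_T\le(\epsilon/\mu+o(1))T.\tag{7}$$

Finally, the column player's total reward is at most $L_T+3\sigma_T$. The rewards of its two actions sum to at least one in every round. Hence

$$2\|R_T^+\|\ge R_T(1,2)+R_T(2,1)\ge T-2(L_T+3\sigma_T).$$

Divide by $T$, and pass to the limit along the sequence in (5), using (6) and (7). We get

$$2\epsilon\ge1-2\epsilon/\mu-2\sqrt{42\,\epsilon/\mu}.$$

For $\mu>1$, this is false whenever $\epsilon\le1/200$. ■

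The last inequality also shows that more inertia does not help: $\epsilon\ge1/2-O(\mu^{-1/2})$ as $\mu\to\infty$.

## 9 Discussion

Earlier guarantees for HM require its opponents to react slowly. We have shown that an opponent may react abruptly if it obeys the same conservation law as HM. This makes HM, PPI and IRM compatible in every finite game. Truncation breaks the law, because the regret update in Lemma 10 is no longer injective. Theorem 7 shows that the conclusion then fails as well.

Our results do not cover every algorithm in [GLS08] as an opponent of HM. An algorithm that accumulates the regrets of its mixed actions changes all rows in each round, and the multithreaded algorithm plays fixed points that are out of date. Lemma 10 applies to neither. We do not know whether HM has no internal regret against mixed-action power iteration, against the multithreaded algorithm, or against IRM driven by mixed-action regrets.

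We have not tried to optimize the factor $n^{7/4}$ in Theorem 6. The multithreaded algorithm has a better dependence on $n$, and it withstands adaptive adversaries. The point of Theorem 6 is that a change of normalization in HM already gives the optimal exponent of $T$. It would be interesting to know the true dependence of PPI's regret on $n$, and whether the logarithm is needed.

## A Proof of technical Lemma 11

Let $h_a=\nu_ae^{V_a}/p_a$ and $\rho=\max_a(1-K_{aa})$. Choose a state $b^*$ such that $K_{bb}\ge\lambda$ for all $b\ne b^*$. Define

$$F=\sum_ap_ah_a^2,\qquad\mathcal E=\sum_{b\ne b^*}\sum_ap_aK_{ab}(h_a-h_b)^2 .$$

We bound $\|(\nu e^V)K\|_p^2$ from above and $\|\nu\|_p^2$ from below, in terms of these two quantities.

For each $b$, the numbers $\tilde K_{ba}=p_aK_{ab}/p_b$ form a probability distribution over $a$. The mean of $h$ under this distribution is $((\nu e^V)K)_b/p_b$. Its variance is

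$$\mathrm{Var}_b=\frac12\sum_{a,a'}\tilde K_{ba}\tilde K_{ba'}(h_a-h_{a'})^2\ \ge\ K_{bb}\sum_a\tilde K_{ba}(h_a-h_b)^2,$$

where we kept only the terms with $a=b$ or $a'=b$. Therefore

$$\|(\nu e^V)K\|_p^2=F-\sum_bp_b\mathrm{Var}_b\le F-\lambda\mathcal E.\tag{8}$$

Subtracting a constant from $g$ does not change $V$. So we may assume that $g_{b^*}=0$ and that $|g_b|\le\gamma$ for all $b$. This is what allows one state not to be lazy. Since $pK=p$,

$$\sum_ap_ah_a^2V_a=\sum_{a,b}p_aK_{ab}\,g_b\,(h_a^2-h_b^2).$$

The terms with $b=b^*$ or $a=b$ vanish. Using $pK=p$ again,

$$\sum_{a\ne b}p_aK_{ab}(h_a+h_b)^2\le4\sum_ap_a(1-K_{aa})h_a^2\le4\rho F.$$

The Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means now give

$$2\sum_ap_ah_a^2V_a\le4\gamma\sqrt{\rho\,\mathcal EF}\le\frac\lambda2\mathcal E+\frac{8\gamma^2\rho}{\lambda}F\le\frac\lambda2\mathcal E+\kappa F.$$

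Since $e^{-2V_a}\ge1-2V_a$ and $\kappa\le1/2$,

$$\|\nu\|_p^2=\sum_ap_ah_a^2e^{-2V_a}\ge(1-\kappa)F-\frac\lambda2\mathcal E\ge(1-\kappa)(F-\lambda\mathcal E).$$

Combining this with (8) and the inequality $1-\kappa\ge e^{-2\kappa}$ proves the lemma. ■
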